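# A Direct Proof of the Tangent Cone Criterion for Weak Metric Regularity on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $S$ be a closed subset of a finite dimensional Riemannian manifold, and let $h$ be a real valued function that is strictly differentiable at $x\in S$. Hosseini and Pouryayevali showed, for complete manifolds, that $h$ is weakly metrically regular on $S$ at $x$ if its differential maps the Clarke tangent cone to $S$ at $x$ onto $\mathbb R$. We give a short proof of this theorem, in which a continuous function is minimized on a compact set and the minimizer is compared with two points. The proof uses no subdifferentials, no iteration and no uniform surjectivity estimate. It also covers incomplete manifolds and maps into $\mathbb R^m$.

**Keywords** Metric regularity · Clarke tangent cone · Strict differentiability · Liusternik theorem · Riemannian manifolds

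## 1 Introduction

Metric regularity bounds the distance to the solution set of an equation by a multiple of the residual. The subject goes back to Liusternik [1] and Graves [2]; see the survey [3]. When the unknown is confined to a closed set, the classical assumption that the derivative is surjective is replaced by surjectivity on the Clarke tangent cone. Results of this kind in linear spaces are due to Borwein [4] and to Aubin and Frankowska [5], and a Euclidean version is [6, Theorem 7.1.5]. Hosseini and Pouryayevali [7, Theorem 2.2] obtained the criterion for real valued functions on complete finite dimensional Riemannian manifolds. It is the basis of their Liusternik theorem for surjective differentials and of their Karush–Kuhn–Tucker condition.

We know three ways of proving such a criterion. The first is dual, and is followed in [6, 7]. Ekeland's principle [8], applied in the manner of Ioffe [9], produces minimizers of perturbed residuals. These are analyzed by exact penalization, the sum and chain rules for generalized gradients, the closedness of the generalized gradient, and the polarity between tangent and normal cones. On a manifold, parallel translation is used as well.

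The second way is primal; see [5] and, for general descent criteria, [3, Sect. 3] and [10, 11]. One first turns the hypothesis at the reference point into a surjectivity or descent estimate that holds uniformly on a neighborhood. One then applies Ekeland's principle, or a criterion derived from it. The third way is the iteration of [1, 2]. It also starts from a uniform estimate, and then needs an induction to keep the iterates in the region where the estimate holds.

In this paper, we show that both the subdifferential calculus and the uniform estimate can be omitted. If regularity fails, then minimizing the distance plus a multiple of the residual gives points $y_n\to x$ with residuals $t_n>0$. The definition of the Clarke cone accepts any sequence of base points in the set tending to $x$, together with any sequence of step sizes decreasing to zero. We give it the base points $y_n$ and the step sizes $t_n$. The resulting step has length $O(t_n)$ and leaves a residual $o(t_n)$, which contradicts minimality.

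The ingredients of this argument are known. The minimization is the usual finite dimensional substitute for Ekeland's principle [6, Sect. 7.1]. It was recently used by Abbasov [12, Theorem 3.4 and Corollary 3.5] to obtain an error bound from an assumed uniform bound on subgradients. A step proportional to the residual is the step of Liusternik and Graves, and testing a minimizer against a better point is the idea behind the primal criteria. Our contribution is to combine these so that the pointwise hypothesis is used once, directly in the form of its definition, with no intermediate lemma.

Section 2 contains the definitions and the proof of the criterion. In Sect. 3, we deduce the description of the tangent cones to a level set.

## 2 Metric Regularity

Unless stated otherwise, $M$ is a connected finite dimensional Riemannian manifold with distance $d$. It need not be complete. We write $d_S$ for the distance function of a set $S\subseteq M$, and $|\cdot|$ for the Euclidean norm of $\mathbb R^m$.

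Fix $x\in M$. The map $\exp_x$ is a diffeomorphism from a small ball around $0_x\in T_xM$ onto a neighborhood of $x$, and its differential at $0_x$ is the identity. Hence, for every $L>1$,

$$
L^{-1}\|a-b\|\le d(\exp_x a,\exp_x b)\le L\|a-b\|\quad\text{for all } a,b \text{ close enough to } 0_x. \tag{1}
$$

No other geometric fact is needed. The following notions are those of [7], written for maps into $\mathbb R^m$.

Let $x\in S\subseteq M$. A vector $v\in T_xM$ belongs to the *(Clarke) tangent cone* $T_S(x)$ iff, whenever $a_n\to0_x$, $\exp_x a_n\in S$ and $t_n\downarrow0$, there are $v_n\to v$ such that

$$
\exp_x(a_n+t_nv_n)\in S\quad\text{for all large } n.
$$

It belongs to the *contingent cone* $K_S(x)$ iff $\exp_x(t_nv_n)\in S$ for some sequences $t_n\downarrow0$ and $v_n\to v$. Taking $a_n=0_x$ shows that $T_S(x)\subseteq K_S(x)$. When the two cones are equal, $S$ is *tangentially regular* at $x$.

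**Definition 2.1** Let $U\subseteq M$ be open, $x\in U$ and $h:U\to\mathbb R^m$.

(i) The map $h$ is *strictly differentiable* at $x$ iff there is a linear map $dh(x):T_xM\to\mathbb R^m$ such that

$$
h(\exp_x b)-h(\exp_x a)=dh(x)(b-a)+o(\|b-a\|)\quad\text{as } a,b\to0_x. \tag{2}
$$

(ii) Let $S\subseteq U$ be a closed set containing $x$. The map $h$ is *weakly metrically regular on $S$ at $x$* iff there is a constant $k$ such that

$$
d_{S\cap h^{-1}(h(x))}(z)\le k\,|h(z)-h(x)|\quad\text{for all } z\in S \text{ near } x.
$$

For $a,b$ near $0_x$, the remainder in (2) has norm at most $\|b-a\|$. Thus a map that is strictly differentiable at $x$ is continuous on a neighborhood of $x$.

We can now prove the criterion. The case $m=1$, with $M$ complete, is [7, Theorem 2.2].

**Theorem 2.1** *Let $M$ be a finite dimensional Riemannian manifold, and let $x\in S\subseteq U\subseteq M$, with $S$ closed and $U$ open. Suppose that $h:U\to\mathbb R^m$ is strictly differentiable at $x$ and that $dh(x)(T_S(x))=\mathbb R^m$. Then $h$ is weakly metrically regular on $S$ at $x$.*

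*Proof* Assume $h(x)=0$, put $Z:=S\cap h^{-1}(0)$, and fix a compact neighborhood $C\subseteq U$ of $x$ on which $h$ is continuous. If the conclusion fails, there are $z_n\in S\cap C$ with $z_n\to x$ and $n|h(z_n)|<d_Z(z_n)$. Let $y_n$ minimize

$$
y\mapsto d(y,z_n)+n|h(y)|
$$

on the compact set $S\cap C$, and put $t_n:=|h(y_n)|$. Comparing $y_n$ with $z_n$ gives

$$
d(y_n,z_n)+nt_n\le n|h(z_n)|<d_Z(z_n)\le d(z_n,x)\to0. \tag{3}
$$

Hence $y_n\to x$ and $t_n\to0$. Also $y_n\notin Z$, because $d(y_n,z_n)<d_Z(z_n)$, and so $t_n>0$.

Along a subsequence, whose original indices we keep, $t_n\downarrow0$ and $h(y_n)/t_n$ converges to some $u\in\mathbb R^m$. Choose $v\in T_S(x)$ with $dh(x)v=-u$, and write $y_n=\exp_x a_n$ with $a_n\to0_x$. By the definition of $T_S(x)$, there are $v_n\to v$ such that

$$
w_n:=\exp_x(a_n+t_nv_n)\in S
$$

for large $n$. Since $w_n\to x$, these points eventually lie in $C$. By (1) and (2),

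$$
d(w_n,y_n)=O(t_n),\qquad h(w_n)=h(y_n)+t_n\,dh(x)v_n+o(t_n)=o(t_n).
$$

Comparing $y_n$ with $w_n$ and using the triangle inequality gives

$$
nt_n\le d(w_n,y_n)+n|h(w_n)|. \tag{4}
$$

Dividing by $nt_n$, we obtain $1\le O(1/n)+o(1)$, a contradiction. $\square$

The next two remarks are not needed for Theorem 2.1. They show that its proof also gives a constant and extends to infinite dimensions.

**Remark 2.1** Let $m=1$, and choose $v_\pm\in T_S(x)$ with $dh(x)v_\pm=\pm1$. Then every $k>\max\{\|v_+\|,\|v_-\|\}$ is admissible in Definition 2.1(ii). To see this, repeat the proof with the weight $k$ in place of the weight $n$, and take $v\in\{v_+,v_-\}$. Since $L$ in (1) can be arbitrarily close to $1$, dividing (4) by $t_n$ gives $k\le\|v\|$ in the limit, a contradiction.

**Remark 2.2** Theorem 2.1 also holds when $M$ is a metrically complete Riemannian manifold modeled on a Hilbert space, with $dh(x)$ a bounded linear map. We use Ekeland's principle [8] in the following form. If $X$ is a complete metric space, $f:X\to[0,\infty)$ is continuous and $z\in X$, then some $y\in X$ satisfies

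$$
d(y,z)+f(y)\le f(z),\qquad f(y)\le d(w,y)+f(w)\quad\text{for all } w\in X.
$$

Take a closed neighborhood $C\subseteq U$ of $x$ on which $h$ is continuous, and let $X=S\cap C$, $f=n|h|$ and $z=z_n$. The resulting point $y_n$ satisfies the first inequality in (3), as well as (4). These were the only two uses of minimality, so the rest of the proof is unchanged.

Our proof differentiates $h$ only at $x$, whereas the proof in [7] also uses the differential of $h$ at nearby points. The hypotheses do not guarantee that this differential exists, as the following example shows.

**Example 2.1** Let $M=\mathbb R^2$, $x=(0,0)$ and $S=\{(s,t):t\le|s|\}$. Let $g$ be the even function with $g(0)=0$ and $g(1/j)=1/j^2$ for $j\in\mathbb N$, which is affine between consecutive points $1/j$ and constant on $[1,\infty)$. Its slopes tend to $0$ at the origin. Therefore $h(s,t):=s+g(t)$ is strictly differentiable at $x$, with $dh(x)(s,t)=s$. It is not differentiable at any of the points $(0,-1/j)\in S$.

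The set $S$ is mapped into itself by translation along positive multiples of $(\pm1,-1)$, so these multiples lie in $T_S(x)$. Thus $dh(x)(T_S(x))=\mathbb R$, and $h$ is weakly metrically regular on $S$ at $x$. By Remark 2.1, any $k>\sqrt2$ is admissible.

## 3 Tangent Cones to Level Sets

For completeness, we include the Liusternik theorem [7, Theorem 2.3 and Corollary 2.1]. The deduction is the standard one of [6, Theorem 7.1.6] and [7]. We denote the null space of $dh(x)$ by $N(dh(x))$.

One hypothesis needs a comment. As printed, [7, Theorem 2.3] assumes weak metric regularity on the level set $h^{-1}(h(x))$ itself. Every continuous function has this property, and the conclusion fails for $h(t)=t^2$ at $0\in\mathbb R$. The proof given there uses regularity on a neighborhood of $x$, and we state the theorem with that hypothesis.

**Theorem 3.1** *Let $U$ be an open subset of a finite dimensional Riemannian manifold. Suppose that $h:U\to\mathbb R^m$ is strictly differentiable at $x\in U$, and is weakly metrically regular at $x$ on a closed neighborhood of $x$ contained in $U$. Then $Z:=h^{-1}(h(x))$ satisfies*

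$$
T_Z(x)=K_Z(x)=N(dh(x)). \tag{5}
$$

*In particular, $Z$ is tangentially regular at $x$.*

*Proof* Assume $h(x)=0$. If $t_n\downarrow0$, $p_n\to p$ and $\exp_x(t_np_n)\in Z$, then (2) gives $0=t_n\,dh(x)p+o(t_n)$. Hence $T_Z(x)\subseteq K_Z(x)\subseteq N(dh(x))$.

Conversely, let $dh(x)p=0$, and let $a_n\to0_x$ with $\exp_x a_n\in Z$, and $t_n\downarrow0$. Put $q_n:=\exp_x(a_n+t_np)$. By (2), $h(q_n)=o(t_n)$, so regularity gives $d_Z(q_n)=o(t_n)$. Choose $w_n\in Z$ with $d(w_n,q_n)\le d_Z(q_n)+t_n^2$. Then $w_n\to x$, and for large $n$ we may put

$$
p_n:=\frac{\exp_x^{-1}(w_n)-a_n}{t_n}.
$$

We have $\exp_x(a_n+t_np_n)=w_n\in Z$, and (1) gives $\|p_n-p\|\le L\,d(w_n,q_n)/t_n\to0$. Thus $p\in T_Z(x)$. $\square$

**Corollary 3.1** *Let $U$ be an open subset of a finite dimensional Riemannian manifold. If $h:U\to\mathbb R^m$ is strictly differentiable at $x\in U$ and $dh(x)$ is surjective, then (5) holds for $Z=h^{-1}(h(x))$.*

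*Proof* A closed neighborhood $S\subseteq U$ of $x$ satisfies $T_S(x)=T_xM$. Apply Theorem 2.1 to $S$, and then Theorem 3.1. $\square$

## 4 Conclusions

For a strictly differentiable map from a finite dimensional Riemannian manifold to $\mathbb R^m$, surjectivity of the differential on the Clarke tangent cone to a closed set implies weak metric regularity on that set. We have proved this from the definitions, using compactness and the local Lipschitz continuity of the exponential map. The simplification comes from taking the residual itself as the step size in the definition of the tangent cone. The argument uses the compactness of the unit sphere of $\mathbb R^m$, so it does not replace the methods of [3, 5] for maps into infinite dimensional spaces.
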